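# The Price of Single-Elimination Model Selection under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Huang and Wang (2024) select among $m$ models under unknown drift by a single-elimination tournament of adaptive pairwise comparisons. We show that the errors of these comparisons add up along the bracket, and that no choice of comparison rule prevents it. At confidence $1-1/m$, the best factor in their oracle inequality has order $(\log m)^{3/2}$ for fixed brackets, $\log m$ for random brackets, and $(\log m)^{1/2}$ for unrestricted procedures. The lower bounds use a single change point, and the true regression function is one of the candidates. They also refute the explicit bound stated in the appendix of that paper. To match them, we determine the sharp tail exponent of a randomly seeded tournament with imprecise comparisons.

## 1 Introduction

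With identically distributed data, the order in which models are compared does not matter. Empirical losses rank all candidates at once, so any sequence of eliminations ends with the empirical risk minimizer. Under temporal distribution shift, a comparison must also decide how much of the past to trust. Han, Huang and Wang (2024), henceforth HHW, make this decision separately for each pair of models and combine the comparisons in a single-elimination tournament.

Their analysis charges one comparison error for each of the $\lceil\log_2 m\rceil$ rounds. This could be slack in the proof, or a weakness of their particular rule. We show that it is neither. Any rule that makes full use of a stationary history can be misled by one change point in every round, always in the same direction.

**Main contributions.** We study the *price* of a class of procedures: the smallest factor it can attain in HHW's oracle inequality with failure probability $\delta$.

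- (Lower bounds) For small $\delta$, a fixed bracket of depth $D$ has price at least $D\sqrt{\log(1/\delta)/8}$, whatever rule decides its matches. HHW's own algorithm, with pairings fixed in advance, loses a factor $(\log m)^{3/2}$ even for constant $\delta$.
- (Matching upper bounds) For $\delta\le 1/m$ and a wide range of horizons, we obtain the following orders.

| Procedures | Price | Price at $\delta=1/m$ |
|---|---|---|
| Fixed bracket, any rule | $\log m\cdot\sqrt{\log(1/\delta)}$ | $(\log m)^{3/2}$ |
| Random bracket, any rule | $\min\{\log m,\sqrt{\log(1/\delta)}\}\cdot\sqrt{\log(1/\delta)}$ | $\log m$ |
| Unrestricted | $\sqrt{\log(1/\delta)}$ | $(\log m)^{1/2}$ |

The upper bound for random brackets rests on a sharp tail estimate. A uniformly seeded tournament accumulates at most about $\sqrt{2\log_2(1/\delta)}$ comparison errors. No distribution over brackets improves the constant $\sqrt2$ when $m$ is large.

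**Related works.** Capponi et al. (2025) replace HHW's bracket by a random-pivot scheme, with a guarantee up to logarithmic factors in $m$. Lower bounds for learning under drift (Mazzetto and Upfal, 2023; Gafni et al., 2026) and for model selection under transfer (Hanneke et al., 2023) concern unrestricted learners. They do not separate tournaments from other procedures. Our change of measure for one comparison is the constrained-risk argument of Lepski (1990) and Brown and Low (1996). The new step is a construction that misleads a whole chain of comparisons at once. The resulting preferences resemble the intransitive ones of Tversky (1969).

Ajtai et al. (2015) and Acharya et al. (2018) study selection with a comparator that is *assumed* to be adversarial on close pairs. Anagnostides et al. (2021, Proposition 3.6) use a chain of upsets to lower bound the distortion of a fixed bracket in voting. In our setting the learner designs the comparator, and we must prove that drift forces the upsets. Acharya et al. show that all-play-all and random pivoting lose at most two comparison errors. For the plain randomly seeded tournament they give the bound $\log_2 m$ and ask for the true accuracy (Open Question 8). Theorem 4.1 answers this up to lower-order terms. Its proof builds on two ideas from their paper: the domination argument for all-play-all, and the bound on the chance of elimination by the fraction of close rivals. Our counting lemma is related to the caterpillar densities of Czabarka et al. (2017).

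**Outline.** Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 matches them. Section 5 lists what remains open. Longer proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 2 Problem Setup

In each period $j\in[t]$ we observe one sample $(x_j,y_j)$, independently across periods. We are given $m\ge2$ candidate models $f_1,\dots,f_m$ and use the squared loss.

**Assumption 2.1 (Bounded regression, no covariate shift).** All $x_j$ have the same law $\mathcal P$ on a space $\mathcal X$. The responses and the candidates take values in $[-1,1]$.

This is the setting of HHW's fast rates, with unit batch sizes. An *instance* consists of the candidates and the $t$ distributions. Let $f_j^*(x)=\mathbb E[y_j\mid x_j=x]$, and let $\|\cdot\|$ be the $L^2$ norm. The regret of a selected model $\widehat f$ and HHW's benchmark are

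$$
\mathcal R=\|\widehat f-f_t^*\|-\min_{r\in[m]}\|f_r-f_t^*\|,
\qquad
\mathrm{OPT}=\min_{k\in[t]}\Big\{\max_{t-k+1\le j\le t}\|f_j^*-f_t^*\|+\frac1{\sqrt k}\Big\}.
$$

A procedure *attains the factor $C$ at level $\delta$* if $\mathbb P(\mathcal R>C\cdot\mathrm{OPT})\le\delta$ on every instance. Procedures may know $m$, $t$, $\delta$, $\mathcal X$ and $\mathcal P$. The *price* of a class of procedures is the infimum of the factors attained by its members.

A *bracket* is a rooted binary tree whose leaves are labelled bijectively by $[m]$. Each internal node is a match between the winners at its two children. The *depth* of a bracket is the largest number of matches on a path from a leaf to the root. It is at least $\lceil\log_2m\rceil$.

**Definition 2.1 (Knockout procedure).** A knockout procedure draws a random seed $\omega$, independently of the instance and the data. The seed determines a bracket. When $r$ meets $s$, the winner is an arbitrary function of $(r,s,f_r,f_s,\omega)$ and all the data. The output is the winner at the root. The bracket is *fixed* if it does not depend on $\omega$.

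A match may thus use the entire graphs of its two models and the raw samples, and it may be tuned to its round. It cannot look at the other candidates.

**Problem 2.1.** What is the price of knockout procedures, with fixed and with random brackets?

We use one result of HHW, for the upper bounds and for statements about their algorithm.

**Lemma 2.1 (HHW, Appendix B.2).** *There is a universal constant $C_0\ge1$ with the following property. Let $m=2$ and $\eta\in(0,1)$. Run HHW's comparison rule (their Algorithm 2) with $\delta'=\eta/(3t)$ and with $M=8$, the length of the range of a loss difference. Then it attains the factor $C_0\sqrt{\log(6t/\eta)}$ at level $\eta$.*

## 3 Lower Bounds

We need the oracle inequality only on very simple candidate lists. Call the constant model $-1$ the *dummy*.

**Definition 3.1 (Reliability).** A procedure is *$(C,\eta)$-reliable* if $\mathbb P(\mathcal R>C\cdot\mathrm{OPT})\le\eta$ on every instance in which all but at most two candidates are dummies.

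A procedure that attains the factor $C$ at level $\delta$ is $(C,\delta)$-reliable. Throughout this section, fix $C\ge1$, $\eta\in(0,1/e]$ and $K\in[m-1]$, and assume that

$$
t\ge1500\,C^4K^9\log(1/\eta). \tag{3.1}
$$

### 3.1 Warmup: Misleading One Comparison

We construct models $g_0,\dots,g_K$, each worse than its predecessor today but better before a change point. The change will be nearly invisible to anyone who holds only two consecutive models. Set

$$
n=\big\lceil5C^2+K^9\log(1/\eta)\big\rceil,\qquad
\varepsilon=\sqrt{\frac{\log(1/\eta)}{8n}},\qquad
Q=\sum_{i=1}^Ki^2,\qquad d=\varepsilon\sqrt Q .
$$

Appendix A.1 checks that

$$
n<t,\qquad Qd\le\tfrac12,\qquad \frac C{\sqrt n}<\frac12,\qquad \frac C{\sqrt t}<\frac\varepsilon5. \tag{3.2}
$$

Let $(U,V)$ be uniform over the $2Q$ ordered pairs of adjacent points in the grid $\{0,d,\dots,Qd\}$. Let $J$ be independent of $(U,V)$, with $\mathbb P(J=i)=i^2/Q$ for $0\le i\le K$. Define

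$$
F_i=\begin{cases}V,&\text{if }J=i,\\ U,&\text{otherwise.}\end{cases}
$$

We realize these variables on a set $\Omega$ of $2Q^2$ equally likely points. The variable $U$ will be the current regression function and $V$ the old one. Since $|U-V|=d$,

$$
\|F_i-U\|=i\varepsilon,\qquad \|F_i-V\|^2=d^2-i^2\varepsilon^2. \tag{3.3}
$$

When $F_{i-1}$ and $F_i$ disagree, one equals $U$ and the other equals $V$, but their values say little about which is which. The next lemma quantifies this. It is proved in Appendix A.1.

**Lemma 3.1.** *For $i\in[K]$, let $\bar U$ and $\bar V$ be the conditional expectations of $U$ and $V$ given $(F_{i-1},F_i)$. Then*

$$
\|\bar U-\bar V\|^2\le3\varepsilon^2
\qquad\text{and}\qquad
\|F_{i-1}-\bar V\|-\|F_i-\bar V\|\ge\varepsilon/5 .
$$

We next hide everything about a point of $\Omega$ that the two models do not reveal. Let $N=\lceil t^2/\eta\rceil$, and let $\mathcal P$ be uniform on $\mathcal X=[N]\times\Omega$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_N$ of $\Omega$, and put $\xi(\ell,z)=\sigma_\ell(z)$. Define

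$$
g_i=F_i\circ\xi,\qquad
f_j^*=\begin{cases}V\circ\xi,&j\le t-n,\\ U\circ\xi,&j>t-n.\end{cases}
$$

The response $y_j\in\{-1,1\}$ has conditional mean $f_j^*(x_j)$. For every choice of the permutations, $\xi(x)$ is uniform on $\Omega$ when $x\sim\mathcal P$. Hence

$$
g_0=f_t^*,\qquad \|g_i-f_t^*\|=i\varepsilon,\qquad \mathrm{OPT}\le n^{-1/2}. \tag{3.4}
$$

Fix distinct indices $\pi_0,\dots,\pi_K\in[m]$. For $I\subseteq\{0,\dots,K\}$, let $\mathcal L(I)$ be the candidate list with $g_i$ at index $\pi_i$ for $i\in I$ and dummies elsewhere. Run a procedure on all these lists, with the same data and the same seed. Define the events

$$
A_i=\{\text{it returns }\pi_i\text{ on }\mathcal L(\{i\})\},\qquad
E_i=\{\text{it returns }\pi_i\text{ on }\mathcal L(\{i-1,i\})\}.
$$

On $E_i$ the procedure chooses the worse of the two real models. Lemma 3.2 shows that reliability forces this mistake. It is proved in Appendix A.2.

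**Lemma 3.2.** *For any $(C,\eta)$-reliable procedure, knockout or not,*

$$
\mathbb P(A_i^c)\le\eta\quad(0\le i\le K),\qquad
\mathbb P(E_i^c)\le\eta^{1/4}+\eta\quad(1\le i\le K).
$$

*The probabilities are over the permutations, the data and the seed.*

### 3.2 From Comparisons to Tournaments

Given a bracket, let $v_i$ be the lowest common ancestor of the leaves $\pi_0$ and $\pi_i$. In particular $v_0$ is the leaf $\pi_0$. We call $(\pi_0,\dots,\pi_K)$ a *ladder* if $v_i$ lies strictly above $v_{i-1}$ for every $i\in[K]$.

**Theorem 3.1 (Errors accumulate).** *Assume (3.1), and consider a $(C,\eta)$-reliable knockout procedure. Suppose that $(\pi_0,\dots,\pi_K)$ is a ladder in its bracket with probability at least $p$. Then there is an instance with one change point, and with $f_t^*$ among the candidates, on which*

$$
\mathbb P\Big(\mathcal R\ge K\sqrt{\tfrac18\log(1/\eta)}\cdot\mathrm{OPT}\Big)\ge p-4K\eta^{1/4}.
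$$

*Proof.* By Lemma 3.2, the ladder event and all the events $A_i$, $E_i$ hold together with probability at least

$$
p-(K+1)\eta-K(\eta^{1/4}+\eta)\ge p-4K\eta^{1/4}.
$$

Work on this event, and call the run on $\mathcal L(\{0,\dots,K\})$ the full run. Given the data and the seed, the winner at a node depends only on the models below that node. We show by induction that $\pi_i$ wins at $v_i$ in the full run. This is trivial for $i=0$.

Suppose that $\pi_{i-1}$ wins at $v_{i-1}$. The subtrees that join the path strictly between $v_{i-1}$ and $v_i$ contain only dummies. They therefore send up the same opponents as in the run on $\mathcal L(\{i-1\})$. By $A_{i-1}$, the index $\pi_{i-1}$ beats them all and reaches $v_i$. The other subtree below $v_i$ contains $\pi_i$ and otherwise only dummies. By $A_i$, the index $\pi_i$ also reaches $v_i$.

Now consider the run on $\mathcal L(\{i-1,i\})$. Each subtree below $v_i$ contains one real model, so $A_{i-1}$ and $A_i$ show that $\pi_{i-1}$ and $\pi_i$ meet at $v_i$ in this run too. By $E_i$, the winner is $\pi_i$. The match has the same inputs in the full run, which completes the induction.

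Above $v_K$ there are only dummy opponents, and $\pi_K$ beats them by $A_K$. So the full run returns $g_K$. By (3.4),

$$
\mathcal R=K\varepsilon\ge K\sqrt{\tfrac18\log(1/\eta)}\cdot\mathrm{OPT}.
$$

Some fixed choice of the permutations gives at least the average probability. ∎

A fixed bracket of depth $D$ has a ladder with $K=D$. Take a deepest leaf, and then one leaf from each subtree that joins its path.

**Corollary 3.1 (The price of depth).** *Let $\delta\le(8D)^{-4}$ and $t\ge24D^{13}\log^3(1/\delta)$. With a fixed bracket of depth $D$, no knockout procedure attains a factor below $D\sqrt{\log(1/\delta)/8}$ at level $\delta$.*

*Proof.* Suppose a smaller factor $C$ is attained. The stated threshold exceeds $1$, so we may assume $C\ge1$. Then (3.1) holds with $K=D$ and $\eta=\delta$. By Theorem 3.1, the guarantee fails on some instance with probability at least $1/2>\delta$. ∎

**Example 3.1 (HHW's tournament).** Consider HHW's Algorithm 3 with their tuning $\delta'=\delta/(3m^2t)$ and any bracket fixed in advance. Put $\gamma=C_0\sqrt{\log(6m^2t/\delta)}$.

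We first check that it is $(2\gamma,\,6\delta/m^2)$-reliable. A list in Definition 3.1 has at most three distinct models, and hence at most six ordered pairs of them. By Lemma 2.1, with probability at least $1-6\delta/m^2$, every winner is at most $\gamma\,\mathrm{OPT}$ farther from $f_t^*$ than the model it beats. Follow the winners from the best leaf to the root. Their distances to $f_t^*$ take at most three values, so the running maximum rises at most twice. Thus $\mathcal R\le2\gamma\,\mathrm{OPT}$.

Now fix $\delta\in(0,1)$, and let $t=m\to\infty$ and $K=\lceil\log_2m\rceil$. Condition (3.1) eventually holds. Theorem 3.1 gives instances on which

$$
\mathcal R\gtrsim(\log m)^{3/2}\cdot\mathrm{OPT}
$$

with probability tending to one.

HHW's Appendix B.3 states the factor $O\big(\sqrt{\log m\cdot\log(mt/\delta)}\big)$, which is $O(\log m)$ here. That bound is therefore false for fixed brackets. The last step of its proof adds $\lceil\log_2m\rceil$ equal terms, which gives $O\big(\log m\sqrt{\log(mt/\delta)}\big)$, and our example shows that this order is attained. The theorem in their main text hides polylogarithmic factors and is unaffected.

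**Example 3.2 (Champion and challenger).** A common practice is to compare the incumbent with each remaining model in turn. This is a fixed bracket of depth $m-1$. In the range of Corollary 3.1, its price is at least $(m-1)\sqrt{\log(1/\delta)/8}$ for every comparison rule.

Randomizing the bracket makes any given ladder unlikely, but only to a limited extent. The following lemma is proved in Appendix A.3.

**Lemma 3.3.** *Let $(K+1)2^K\le m$. For every distribution over brackets, some tuple $(\pi_0,\dots,\pi_K)$ is a ladder with probability at least*

$$
p_K=2^{-K(K+1)/2}(K+1)^{-(K+1)} .
$$

**Remark 3.1 (The role of adaptation).** If the best window were known, each match could compare empirical losses on that window. These comparisons are transitive, so in any bracket the champion would beat the best candidate directly, or be that candidate. Only one comparison error would be paid. The accumulation in Theorem 3.1 comes from adapting to the drift one pair at a time.

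## 4 Matching Upper Bounds

### 4.1 Warmup: Tournaments with Imprecise Comparisons

Give $m$ players real values with minimum $0$, where smaller is better. Call the comparisons *imprecise* if the winner's value never exceeds the loser's by more than $1$. Subject to this constraint, an adversary may choose the results, knowing the past and current pairings but not the future ones.

Under *uniform seeding*, the survivors of each round are paired uniformly at random. If their number is odd, a uniformly random one gets a bye. Equivalently, we pair the subtrees built so far, so the whole bracket can be drawn in advance as in Definition 2.1.

**Theorem 4.1 (Sharp tail).** *Let $W$ be the value of the champion under imprecise comparisons.*

1. *Under uniform seeding, $W\le\lceil\log_2m\rceil$, and for every integer $h\ge1$,*
$$
\mathbb P\big(W>h+2\log_2h+10\big)\le2^{-h^2/2}.
$$
2. *For every distribution over brackets and every $K\ge1$ with $(K+1)2^K\le m$, there are values and results, fixed in advance, for which $\mathbb P(W\ge K)\ge p_K$.*

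The proof is in Appendix B.1. It combines two effects. While near-best players are rare, they seldom eliminate one another. Once they are common, much worse players are unlikely to displace them all.

Note that $\log_2(1/p_K)\le\frac12\big(K+1+\log_2(K+1)\big)^2$. Hence the smallest worst-case $(1-\delta)$-quantile of $W$, over all distributions on brackets, is

$$
\kappa\pm O\big(\log(2+\kappa)\big),\qquad
\kappa=\min\Big\{\log_2m,\ \sqrt{2\log_2(1/\delta)}\Big\},
$$

and uniform seeding attains this bound.

### 4.2 Optimal Prices

**Corollary 4.1 (Oracle inequalities).** *Let $\gamma=C_0\sqrt{\log(6m^2t/\delta)}$ and $h=\lceil\sqrt{2\log_2(2/\delta)}\,\rceil$. Decide matches by the rule of Lemma 2.1 with $\eta=\delta/m^2$. At level $\delta$:*

1. *any bracket of depth at most $D$ attains the factor $D\gamma$;*
2. *uniform seeding attains the factor $(h+2\log_2h+10)\gamma$;*
3. *playing all pairs and returning a model with the most wins attains the factor $2\gamma$.*

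*Proof.* Present each pair with the smaller index first. Give $r$ the value

$$
\frac{\|f_r-f_t^*\|-\min_s\|f_s-f_t^*\|}{\gamma\,\mathrm{OPT}} .
$$

By Lemma 2.1, with probability at least $1-\delta/2$, all $\binom m2$ results obey the constraint of Section 4.1. Condition on such data. The results are then fixed and independent of the bracket.

Part 1 follows by tracking the winners from the best leaf to the root. Part 2 follows from Theorem 4.1. For part 3, which is Lemma 5 of Acharya et al. (2018), note that a player with value above $2$ can beat only players with value above $1$. The best player beats all of those and also that player, so it has more wins. ∎

Parts 1 and 3 are known arguments, included for comparison. By part 2 and Example 3.1, for constant $\delta$ and $t=m$, uniform seeding reduces the factor of HHW's algorithm from $(\log m)^{3/2}$ to $\sqrt{\log m}$.

**Theorem 4.2 (Optimal prices).** *There is a universal $\delta_0>0$ such that the following holds. Let $m\ge2$, $\delta\le\min\{\delta_0,1/m\}$ and $\Lambda=\log(1/\delta)$, and suppose $\Lambda^{17}\le t\le1/\delta$. The prices at level $\delta$ satisfy*

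$$
\begin{aligned}
\text{knockout procedures with a fixed bracket:}&\quad\asymp\ \log m\cdot\sqrt\Lambda,\\
\text{all knockout procedures:}&\quad\asymp\ \min\{\log m,\sqrt\Lambda\}\cdot\sqrt\Lambda,\\
\text{all procedures:}&\quad\asymp\ \sqrt\Lambda .
\end{aligned}
$$

The proof is in Appendix B.2. HHW's comparison rule attains all three orders. It is therefore optimal up to a constant in this range, and only the schedule of comparisons can be improved.

**Remark 4.1 (Number of comparisons).** For results fixed in advance, random pivoting also has $W\le2$, and it uses fewer than $2m$ comparisons in expectation (Acharya et al., 2018, Lemmas 9 and 10). Thus about $2m$ comparisons reach the unrestricted price, whereas the $m-1$ comparisons of a bracket cannot as $m\to\infty$.

## 5 Discussions

Under unknown drift, the depth of a fixed bracket is a statistical cost that no pairwise rule removes. Random seeding replaces it by a cost governed by the confidence level, and that cost is also unavoidable. The constants are not optimized, and the separations are asymptotic in $m$.

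Three questions remain. First, our sharp bound for arbitrary rules needs $\delta\le(8D)^{-4}$. For constant $\delta$ we obtain it only for procedures that, like HHW's, are tuned to a small error probability per pair. Second, we do not cover pairings that react to earlier results, or matches that pass information such as a window length to the next round. Third, we have kept $t\le1/\delta$ in Theorem 4.2, so the joint dependence on $m$ and much longer horizons is open.

## Appendix A: Proofs for Section 3

### A.1 Proof of (3.2) and Lemma 3.1

Put $\lambda=\log(1/\eta)\ge1$. Then $n\le7C^2K^9\lambda<t$. Since $Q\le K^3$,

$$
(Qd)^2=Q^3\varepsilon^2\le\frac{K^9\lambda}{8n}\le\frac18 .
$$

Also $n>4C^2$, and $25C^2/\varepsilon^2=200C^2n/\lambda\le1400C^4K^9<t$. This proves (3.2).

Write $w_i=i^2/Q$. Suppose $(F_{i-1},F_i)=(u,v)$ with $u\ne v$. There are two possibilities:

- $(J,U,V)=(i,u,v)$, which has probability $w_i/(2Q)$;
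- $(J,U,V)=(i-1,v,u)$, which has probability $w_{i-1}/(2Q)$.

Therefore

$$
\bar V-\bar U=(v-u)\,\frac{w_i-w_{i-1}}{w_i+w_{i-1}} .
$$

The event $F_{i-1}\ne F_i$ has probability $w_i+w_{i-1}$. Its contribution to $\|\bar V-\bar U\|^2$ is

$$
d^2\,\frac{(w_i-w_{i-1})^2}{w_i+w_{i-1}}
=\varepsilon^2\,\frac{(2i-1)^2}{i^2+(i-1)^2}\le2\varepsilon^2 .
$$

If $F_{i-1}=F_i=u$, then $J\notin\{i-1,i\}$ and $U=u$, and $V$ is uniform over the neighbours of $u$. So $\bar V-\bar U=0$ unless $u$ is an endpoint of the grid. Since $U$ is an endpoint with probability $1/Q$, this case contributes at most $d^2/Q=\varepsilon^2$. The first claim follows.

Both $F_{i-1}$ and $F_i$ are measurable with respect to the conditioning. Orthogonality and (3.3) give

$$
\|F_{i-1}-\bar V\|^2-\|F_i-\bar V\|^2=\|F_{i-1}-V\|^2-\|F_i-V\|^2=(2i-1)\varepsilon^2 .
$$

For $l\in\{i-1,i\}$, conditional Jensen gives $\|F_l-\bar U\|\le\|F_l-U\|=l\varepsilon$. Hence $\|F_l-\bar V\|\le(l+\sqrt3)\varepsilon$, and

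$$
\|F_{i-1}-\bar V\|+\|F_i-\bar V\|\le(2i-1+2\sqrt3)\varepsilon\le5(2i-1)\varepsilon .
$$

Dividing the two displays proves the second claim. ∎

### A.2 Proof of Lemma 3.2

All regression functions below, and all the $g_i$, take values in $[0,1/2]$. A dummy therefore has regret at least $1/2$ on any list that contains some $g_i$. For each choice of the permutations, $C\cdot\mathrm{OPT}\le C/\sqrt n<1/2$. Reliability gives $\mathbb P(A_i^c)\le\eta$.

Now fix $i\in[K]$. The event $E_i$ depends only on $g_{i-1}$, $g_i$, the data and the seed. Put $\bar u=\bar U\circ\xi$ and $\bar v=\bar V\circ\xi$. These functions are determined by $(g_{i-1},g_i)$.

We define two auxiliary laws. In both, $(g_{i-1},g_i)$ and the seed keep their original law. Given these, the samples are independent, with $x_j\sim\mathcal P$ and $y_j\in\{-1,1\}$.

- Under $\mathbb Q_0$, the regression function is $\bar v$ in all periods.
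- Under $\mathbb Q_1$, it is $\bar v$ for $j\le t-n$ and $\bar u$ for $j>t-n$.

*Step 1: the error under $\mathbb Q_0$.* Given $(g_{i-1},g_i)$, the law $\mathbb Q_0$ describes a stationary instance, so $\mathrm{OPT}=t^{-1/2}$. By Lemma 3.1 and (3.2), the best candidate is $g_i$, and every other candidate has regret greater than $C/\sqrt t$. Reliability gives $\mathbb Q_0(E_i^c)\le\eta$.

*Step 2: from $\mathbb Q_0$ to $\mathbb Q_1$.* The $\chi^2$ divergence of a sign with mean $\alpha$ from a sign with mean $\beta$ is $(\alpha-\beta)^2/(1-\beta^2)$. Since $0\le\bar v\le1/2$, Lemma 3.1 gives

$$
\mathbb E_{\mathbb Q_0}\Big[\Big(\frac{d\mathbb Q_1}{d\mathbb Q_0}\Big)^2\Big]
\le\Big(1+\tfrac43\|\bar U-\bar V\|^2\Big)^n\le e^{4n\varepsilon^2}=\eta^{-1/2}.
$$

By Cauchy–Schwarz, $\mathbb Q_1(E_i^c)\le(\eta\cdot\eta^{-1/2})^{1/2}=\eta^{1/4}$.

*Step 3: from $\mathbb Q_1$ to $\mathbb P$.* Under $\mathbb P$, conditionally on $(g_{i-1},g_i)$, the permutations remain independent. Moreover, $\sigma_\ell(z)$ is uniform on the subset of $\Omega$ where $(F_{i-1},F_i)$ equals $(g_{i-1}(\ell,z),g_i(\ell,z))$. The covariates are independent of the permutations.

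Suppose that $x_1,\dots,x_t$ have distinct first coordinates. Then the responses involve different permutations. Given the two models and the covariates, they are independent signs, with means $\bar v(x_j)$ for $j\le t-n$ and $\bar u(x_j)$ afterwards. This is exactly their conditional law under $\mathbb Q_1$.

A repeated first coordinate has probability at most $\binom t2/N\le\eta$. Therefore $\mathbb P(E_i^c)\le\eta^{1/4}+\eta$. ∎

### A.3 Proof of Lemma 3.3

Fix a bracket, and identify each subtree with its set of leaves. We construct nested subtrees $T_K\supset\dots\supset T_0$, starting from the whole tree $T_K$.

Given $T_j$ with $j\ge1$ and $|T_j|\ge2$, move repeatedly to a larger child until the size is at most $\frac j{j+1}|T_j|$. Call the result $T_{j-1}$. The last move at most halves the size, so $|T_{j-1}|\ge\frac j{2(j+1)}|T_j|$. By induction,

$$
|T_j|\ge m\,2^{j-K}\,\frac{j+1}{K+1}\ge2^j(j+1),
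$$

so the construction can be completed.

With $T_{-1}=\varnothing$, we have for $0\le j\le K$ that

$$
|T_j\setminus T_{j-1}|\ge\frac{|T_j|}{j+1}\ge\frac{m\,2^{j-K}}{K+1}.
$$

Every tuple with $\pi_j\in T_j\setminus T_{j-1}$ for all $j$ is a ladder. So every bracket has at least $p_Km^{K+1}$ ladders, among at most $m^{K+1}$ tuples. Averaging over the bracket proves the lemma. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

For part 2, take the tuple from Lemma 3.3. Give $\pi_i$ the value $i$ and all other players the value $K+2$. Let $\pi_i$ beat $\pi_{i-1}$, and let the smaller value win every other match, with ties broken by index. On the ladder event the champion is $\pi_K$.

We turn to part 1. Let $S=\lceil\log_2m\rceil$. After $s$ rounds there are $m_s=\lceil m/2^s\rceil$ survivors. Let $G_s(x)$ be the fraction of them with value at most $x$, and let $\mathcal F_s$ be the history up to that time. We use three elementary facts.

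- (a) The smallest surviving value rises by at most $1$ per round. In particular $W\le S$.
- (b) For $s<S$, we have $3/2\le m_s/m_{s+1}\le2$. Hence $G_{s+1}(x)\le2G_s(x)$.
- (c) Given $\mathcal F_s$, a survivor with value at most $x$ is eliminated in the next round with probability at most $G_s(x+1)$.

For (c), the player must be paired with one of the other $m_sG_s(x+1)-1$ survivors of value at most $x+1$. Each is its opponent with probability at most $1/(m_s-1)$.

**Lemma B.1 (Rare rivals).** *Let $\theta\le1/9$, and let $\rho\le\tau\le S$ be stopping times with $G_s(x+2)\le\theta$ for $\rho\le s<\tau$. Given $\mathcal F_\rho$, a player of value at most $x$ who is alive at time $\rho$ is eliminated by time $\tau$ with probability at most $6\theta$.*

*Proof.* Write $H_s=G_s(x+1)$. On the event $\{\rho\le s<\tau\}$, facts (b) and (c) give

$$
\mathbb E[H_{s+1}\mid\mathcal F_s]\ge\tfrac32(1-\theta)H_s\ge\tfrac43H_s .
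$$

Thus $H_s\le3\,\mathbb E[H_{s+1}-H_s\mid\mathcal F_s]$ on that event. By (c), the elimination probability is at most

$$
\mathbb E\Big[\sum_{s=\rho}^{\tau-1}H_s\,\Big|\,\mathcal F_\rho\Big]\le3\,\mathbb E[H_\tau-H_\rho\mid\mathcal F_\rho]\le6\theta .
$$

The last step uses $H_\tau\le2H_{\tau-1}\le2\theta$ when $\tau>\rho$. ∎

**Lemma B.2 (Common good players).** *For every integer $R\ge1$, on the event $\{G_s(x)>0\}$,*

$$
\mathbb P(W>x+R+2\mid\mathcal F_s)\le\big(1-G_s(x)\big)^{2^{R-1}} .
$$

*Proof.* If $s>S-R$, then $W\le x+R$ by (a). Otherwise put $q=m_{S-R}>2^{R-1}$. Call a player *good* if its value is at most $x$, *bad* if its value exceeds $x+2$, and *marked* if it is good or bad. Let $a_l$ and $b_l$ count the good and bad survivors at time $l$. Define

$$
Z_l=\binom{b_l}q\Big/\binom{a_l+b_l}q ,
$$

with $Z_l=0$ when $b_l<q$. This quantity is nonincreasing in $a_l$ and nondecreasing in $b_l$. We claim that it is a supermartingale.

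Compare the true outcome of a round with the following reference outcome on the same pairing.

- A marked player loses to any opponent with value in $(x,x+1]$.
- A marked player beats any opponent with value in $(x+1,x+2]$.
- A match between two marked players is decided by a fair coin.

In the true outcome, a good player beats everyone above $x+1$, and a bad player loses to everyone at or below $x+1$. So the true outcome has at least as many good survivors as the reference, and at most as many bad ones. It suffices to bound the mean of $Z_{l+1}$ under the reference.

The reference treats all marked players symmetrically. Given their number, its marked survivors are therefore a uniform subset of the marked players. If fewer than $q$ survive, then $Z_{l+1}=0$. Otherwise $Z_{l+1}$ is the chance that $q$ of them, sampled without replacement, are all bad, and its mean is $Z_l$. This proves the claim.

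If $W>x+R+2$, then by (a) all $q$ survivors at time $S-R$ are bad, so $Z_{S-R}=1$. The probability in the lemma is thus at most

$$
Z_s\le\Big(\frac{b_s}{a_s+b_s}\Big)^q\le\big(1-G_s(x)\big)^q . \qquad∎
$$

We now prove the tail bound. Put $c=\lceil2\log_2h\rceil+1$ and $k=h+c+8$, so that $k\le h+2\log_2h+10$. Define thresholds

$$
\theta_x=2^{x-h-5}\le\tfrac1{16},\qquad x=2,\dots,h+1 .
$$

Let $\mathcal C$ be the event that $G_s(x)>\theta_x$ for some such $x$ and some $s\le S$. Let $\tau$ be the first such time $s$, with $\tau=S$ on $\mathcal C^c$.

On $\mathcal C$, apply Lemma B.2 at time $\tau$, with the smallest $x$ whose threshold is crossed and with $R=k-x-2\ge1$. Since $\theta_x2^{R-1}=2^c\ge2h^2$,

$$
\mathbb P(W>k,\ \mathcal C)\le e^{-2h^2}.
$$

To bound $\mathbb P(\mathcal C^c)$, give a token to a player of value $0$. Whenever the holder loses, pass the token to the winner. After $l$ passes the holder has value at most $l$, and the final holder is the champion.

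On $\mathcal C^c$ we have $G_S(h+1)<1$, so $W>h+1$. The token is therefore passed at least $h$ times by time $\tau$. For $l=0,\dots,h-1$, apply Lemma B.1 with $x=l$ and $\theta=\theta_{l+2}$, starting from the time of the $l$-th pass (time $0$ for $l=0$) on the event that this time is at most $\tau$. Multiplying the conditional probabilities gives

$$
\mathbb P(\mathcal C^c)\le\prod_{l=0}^{h-1}6\theta_{l+2}\le\prod_{l=0}^{h-1}2^{l-h}=2^{-h(h+1)/2}.
$$

Finally,

$$
\mathbb P(W>k)\le2^{-h(h+1)/2}+e^{-2h^2}\le2^{-h^2/2}\big(2^{-1/2}+\tfrac14\big)\le2^{-h^2/2}. \qquad∎
$$

### B.2 Proof of Theorem 4.2

Since $m,t\le1/\delta$, we have $\gamma\lesssim\sqrt\Lambda$ and $h\lesssim\sqrt\Lambda$ in Corollary 4.1. This gives all three upper bounds. The second one also uses the fact that uniform seeding has depth $\lceil\log_2m\rceil$.

For each lower bound we choose $K\le2\Lambda$ and show that no factor $C<K\sqrt{\Lambda/8}$ is attained. For small $\delta_0$ we may assume $C\ge1$. Then

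$$
1500\,C^4K^9\Lambda\lesssim\Lambda^{16},
$$

so (3.1) holds with $\eta=\delta$ once $\delta_0$ is small enough. For knockout procedures, Theorem 3.1 gives a contradiction whenever $p-4K\delta^{1/4}>\delta$.

*Fixed brackets.* Take $K=\lceil\log_2m\rceil$ and $p=1$. The required inequality holds for small $\delta_0$.

*Random brackets.* Take

$$
K=\max\Big\{1,\ \big\lfloor\min\{\tfrac12\log_2m,\ \tfrac14\sqrt\Lambda\}\big\rfloor\Big\}\gtrsim\min\{\log m,\sqrt\Lambda\}.
$$

If $K=1$, any two distinct indices form a ladder, so $p=1$. Otherwise $(K+1)2^K\le4^K\le m$, and Lemma 3.3 gives $p\ge p_K\ge2^{-3K^2}\ge\delta^{1/5}$. For small $\delta_0$, we have $\delta^{1/5}-\sqrt\Lambda\,\delta^{1/4}>\delta$, as required.

*All procedures.* Take $K=1$. Lemma 3.2 does not use the knockout structure. For some choice of the permutations, it shows that the procedure returns $g_1$ on $\mathcal L(\{0,1\})$ with probability at least $1-2\delta^{1/4}>\delta$. The regret is then $\varepsilon\ge\sqrt{\Lambda/8}\cdot\mathrm{OPT}$. ∎
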